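# On the Limits of Leximin Fairness in Stable Matchings with Few Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

Narang, Biswas and Narahari showed that a leximin optimal stable (justified envy-free) many-to-one matching can be found efficiently when each side of the market shares one strict ranking. We determine how far this extends to markets with several strict rankings. Our main result is that two rankings on each side already rule out every polynomial or exponential approximation factor, even for the value of the worst-off agent, unless P = NP. The result is sharp in two respects. For any constant number of rankings, we give an exact polynomial time algorithm if one side is unanimous or if the valuations are isometric. Once the number of rankings on either side is unbounded, the problem is NP-hard even if the other side is unanimous and the valuations are isometric. This gives a complete classification by the number of rankings. We also rule out the approximations that Narang et al. left open, even when strict preferences and isometric valuations hold together. Under the Exponential Time Hypothesis, the exponent in the running time of any such approximation cannot be sublinear in the number of colleges.

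## 1 Introduction

A market of students and colleges usually has many matchings that are free of justified envy, and they can treat the agents very differently. Narang, Biswas and Narahari [11] proposed choosing the leximin optimal one. This matching maximizes the value of the worst-off agent on either side, then that of the second worst-off agent, and so on.

Their algorithms FaSt and FaSt-Gen need *ranked* valuations: all students order the colleges in one way, and all colleges order the students in one way. Their hardness results use either ties or an unbounded number of different rankings. We study the markets in between.

### Motivating Example

Suppose two states pool their college admissions. Each state has a merit list of its students and a league table of its colleges, and everybody accepts all four lists. The states disagree only on how to interleave the two merit lists and how to interleave the two league tables.

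Each state alone is a ranked market, and so is the market formed by the students of one state and the colleges of the other. We show that in the pooled market it is nevertheless NP-hard to give the worst-off agent even an exponentially small fraction of the optimal value.

### Isometric Valuations

Valuations are *isometric* if every student and college have the same value for each other. In the ranked markets of [11], this assumption improves the running time from $O(m^2n^2)$ to $O(mn)$, where $n$ and $m$ are the numbers of students and colleges. With two rankings per side it matters much more: it makes an inapproximable problem solvable exactly.

### Contributions

Let the students use at most $p$ distinct rankings and the colleges at most $q$. Table 1 lists our results, all for strict preferences. "Inapproximable" means that, unless P = NP, no polynomial time algorithm achieves a factor $2^{-n^d}$ for any constant $d$.

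| Number of rankings | General valuations | Isometric valuations |
|---|---|---|
| $p,q$ constant, $\min(p,q)=1$ | Polynomial (Thm 1) | Polynomial (Thm 1) |
| $p,q$ constant, $p,q\ge 2$ | Inapproximable (Thm 2) | Polynomial (Thm 1) |
| $q$ unbounded, even if $p=1$ | Inapproximable (Thm 3) | Inapproximable (Thm 3) |
| $p$ unbounded, even if $q=1$ | NP-hard (Thm 4) | NP-hard (Thm 4) |

*Table 1: Summary of results.*

## 2 Preliminaries and Main Results

### 2.1 Definitions and Notation

An instance $I$ has a set $\mathcal S$ of $n$ students and a set $\mathcal C$ of $m\le n$ colleges. Student $s$ has value $u_s(c)$ for college $c$, and $c$ has value $v_c(s)$ for $s$. Values are positive integers written in binary, and $|I|$ is the input length. Preferences are **strict** throughout: no agent has the same value for two agents. The instance is **isometric** if $u_s(c)=v_c(s)$ for all pairs, and we then write $V(s,c)$ for this number.

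A matching $\mu$ assigns each student to at most one college, and at most $b_c$ students to each college $c$. A student's value is her value for her college. A college's value is the sum of its values for its students. Unmatched agents have value $0$.

**Definition 1 (Stable Matching).** A pair $(s,c)$ *blocks* $\mu$ if $u_s(c)$ exceeds the value of $s$ under $\mu$, and $c$ prefers $s$ to some student in $\mu(c)$. A matching is *stable* if no pair blocks it.

As in [11], a vacant seat does not create a blocking pair.

**Definition 2 (Leximin Optimality).** The tuple $\mathcal L_\mu$ lists the values of all $n+m$ agents in non-decreasing order. A stable matching $\mu^*$ is *leximin optimal* if its tuple is lexicographically largest among stable matchings.

**Definition 3 (Approximation).** An *$\alpha$-approximation* returns a stable matching $\mu$ with $\mathcal L_\mu[1]\ge\alpha\,\mathcal L_{\mu^*}[1]$.

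The definition in [11] constrains every entry of the tuple, so our lower bounds apply to it too.

**Definition 4 (Few Rankings).** An instance is *$(p,q)$-ranked* if the students' valuations induce at most $p$ distinct orders on $\mathcal C$, and the colleges' valuations induce at most $q$ distinct orders on $\mathcal S$.

Agents with the same ranking may have different values. The ranked instances of [11] are the $(1,1)$-ranked ones.

For multisets $X,Y$ of equal size, write $X\succeq Y$ if the sorted list of $X$ is lexicographically at least that of $Y$. The comparison is decided by the smallest number whose multiplicities in $X$ and $Y$ differ. This gives the following.

**Observation 1.** For every multiset $Z$, we have $X\succeq Y$ if and only if $X\uplus Z\succeq Y\uplus Z$.

### 2.2 Related Work

#### Leximin Optimal Stable Matchings

For strict preferences, Narang et al. [11] prove NP-hardness by a reduction from Subset Sum. Their hardness of approximation and their hardness for isometric valuations both use ties. They ask whether approximations exist under strict preferences or under isometric valuations. They also ask about a constant or sublinear number of colleges.

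Faenza, Foussoul and He [9] give a polynomial time algorithm for every fixed $m$. Theorem 3 answers the other questions negatively, and shows that the exponent of such an algorithm cannot be $o(m)$ under the Exponential Time Hypothesis (ETH).

#### Envy-Free Matchings

Krishnaa, Limaye, Nasre and Nimbhorkar [10] prove that finding a largest envy-free matching under lower quotas is NP-hard. Our proof of Theorem 3 follows the outline of their reduction, in which selecting two conflicting vertices leaves an edge student with nowhere to go. Their instance has a hospital for every vertex. Ours has $3k$ colleges for a solution of size $k$, and is isometric.

#### Restricted Preferences

Markets with few rankings were studied for classical stable marriage by Bhatnagar, Greenberg and Randall [3]. Cheng and Rosenbaum [5] show that every rotation poset arises with two rankings on one side and arbitrarily many on the other. Theorem 2 concerns a different solution space and restricts both sides.

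The order on pairs in Section 3 is the globally ranked pairs condition of Abraham et al. [1]. In Section 4.1 we fold a layered drawing onto two lists by parity, an idea from track layouts of graphs [8].

### 2.3 Overview of Main Results

We begin with the tractable cases.

**Theorem 1.** *Let $I$ be a $(p,q)$-ranked instance with arbitrary capacities. If $I$ is isometric, or $p=1$, or $q=1$, then a leximin optimal stable matching can be found in time $n^{O(pq)}\,\mathrm{poly}(|I|)$. If in addition all values are at most $W$, it can be found in time $n^{O(p+q)}W^p\,\mathrm{poly}(|I|)$.*

Our main result shows that the first case outside Theorem 1 is already inapproximable. Below, $d\ge1$ is any integer constant.

**Theorem 2.** *Unless P = NP, there is no polynomial time $2^{-n^d}$-approximation for $(2,2)$-ranked instances. The exact problem is strongly NP-hard. Both statements hold even if each side consists of two groups such that*

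- *agents in the same group have the same ranking, and*
- *the members of each group are ordered in the same way by all agents on the other side.*

The remaining two theorems show that Theorem 1 needs its bound on the number of rankings on each side.

**Theorem 3.** *Consider isometric instances in which all students have the same ranking.*

1. *Unless P = NP, there is no polynomial time $2^{-n^d}$-approximation, even if $m\le n^\delta$ for a fixed $\delta>0$.*
2. *Under ETH, no $2^{-n^d}$-approximation runs in time $f(m)|I|^{o(m)}$ or $f(q)|I|^{o(q)}$, for any computable $f$.*

*Both bounds also hold for exact algorithms on instances with values $O(n^2)$.*

**Theorem 4.** *Finding a leximin optimal stable matching is NP-hard on isometric instances in which all colleges have the same ranking.*

Together, the four theorems cover every case.

**Corollary 1.** *Fix $p,q\in\{1,2,\dots\}\cup\{\infty\}$. On isometric $(p,q)$-ranked instances, the problem is solvable in polynomial time if $p$ and $q$ are finite, and is NP-hard otherwise. On general $(p,q)$-ranked instances, it is solvable in polynomial time if $p$ and $q$ are finite and $\min(p,q)=1$, and is NP-hard otherwise.*

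## 3 Algorithmic Results

A *sweep order* is a linear order on $\mathcal S\times\mathcal C$ in which the pairs containing any one agent appear in that agent's order of preference. One exists in each case of Theorem 1:

- If $I$ is isometric, sort the pairs by decreasing value, breaking ties arbitrarily.
- If $p=1$, sort by the common ranking of colleges, and then by each college's own ranking.
- If $q=1$, do the same with the sides exchanged.

Fix a sweep order. The following procedure keeps a set $R$ of remaining students and a set $O$ of open colleges.

> **Sweep**
>
> 1. Set $R\gets\mathcal S$, $O\gets\mathcal C$, and $A_c\gets\varnothing$ for all $c$.
> 2. While $R$ and $O$ are non-empty, take the first pair $(s,c)$ of $R\times O$ and choose one move:
>    - *Admit* (allowed if $|A_c|<b_c$): move $s$ from $R$ to $A_c$.
>    - *Close*: remove $c$ from $O$.
> 3. Return the matching with $\mu(c)=A_c$ for all $c$.

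In each step, $c$ is the favourite open college of $s$, and $s$ is the favourite remaining student of $c$.

**Lemma 1.** *The possible outputs of Sweep are exactly the stable matchings.*

*Proof.* Let $\mu$ be an output, and suppose $c$ prefers $s$ to some $s'\in\mu(c)$. When $s'$ was admitted, $s$ had already left $R$. So $s$ was admitted to her favourite open college while $c$ was open, and $(s,c)$ does not block.

Conversely, let $\mu$ be stable. At the pair $(s,c)$, admit if $\mu(s)=c$ and close otherwise. We claim that $\mu$ never matches a remaining student to a closed college. Suppose this holds just before $c$ is closed at $(s,c)$. Then $s$ is unmatched in $\mu$ or matched to another open college, so she prefers $c$. Since $s$ is the favourite remaining student of $c$, stability implies that $\mu(c)$ contains no remaining student. This proves the claim. At the end $R$ or $O$ is empty, so the output is $\mu$. ∎

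A *state* of Sweep consists of $R$, $O$ and the sets $A_c$ for $c\in O$.

**Lemma 2.** *Over all runs, $R$ takes at most $(n+1)^q$ values and $O$ takes at most $(m+1)^p$ values. A non-empty open college is always first in $O$ under one of the students' rankings. There are at most $(m+1)^p(n+1)^{q(p+1)}$ states.*

*Proof.* A student leaves $R$ only when she is first in $R$ under one of the colleges' rankings. By induction, $\mathcal S\setminus R$ is a union of $q$ prefixes, one from each ranking. In the same way, $\mathcal C\setminus O$ is a union of $p$ prefixes.

If $O$ is empty, then $R$ determines the state. Otherwise, let $\mathcal S_i$ be the set of students with the $i$-th ranking, and let $c^i$ be their favourite open college. Let $R^i$ be the value of $R$ at the moment $c^i$ became their favourite open college.

Students of $\mathcal S_i$ admitted before that moment went to colleges that are now closed. Those admitted since then went to $c^i$. Hence, for every open college $c$,
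$$A_c=\bigcup_{i:\,c^i=c}\mathcal S_i\cap(R^i\setminus R).$$
So only $c^1,\dots,c^p$ can be both open and non-empty, and the state is determined by $O,R,R^1,\dots,R^p$. ∎

*Proof of Theorem 1.*

**Correctness.** For a state $\sigma$, let $B(\sigma)$ be the $\succeq$-largest multiset of final values of the agents in $R\cup O$, over all ways of finishing the run. If $R$ or $O$ is empty, we read $B(\sigma)$ off the state. Otherwise, let $(s,c)$ be the current pair. By Observation 1, $B(\sigma)$ is the larger of
$$\{u_s(c)\}\uplus B(\sigma_{\rm admit})\qquad\text{and}\qquad\{v_c(A_c)\}\uplus B(\sigma_{\rm close}),$$
where the first option is omitted if $c$ is full. Each move decreases $|R|+|O|$, so the recursion terminates. By Lemma 1, the best moves from the initial state give a leximin optimal stable matching.

**Time complexity.** We evaluate each reachable state once, so Lemma 2 gives the first bound. For the second, the recursion uses $A_c$ only through $|A_c|$ and $v_c(A_c)$. These take at most $(n+1)(nW+1)$ joint values, and are needed only for the at most $p$ colleges $c^1,\dots,c^p$ determined by $O$. This leaves $n^{O(p+q)}W^p$ subproblems. ∎

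## 4 Intractability beyond a Single Ranking

Our reductions set $b_c=n$ for all colleges. Every matching that we construct for a yes-instance matches all agents. The results therefore also hold if only such matchings are allowed.

The first two reductions have an integer parameter $M\ge n^2$, which affects only the values. They establish the gap
$$\mathcal L_{\mu^*}[1]>M\ \text{ for yes-instances},\qquad \mathcal L_{\mu^*}[1]\le n^2\ \text{ for no-instances}.\tag{1}$$
The number $M=2^{n^d}n^2$ has polynomially many bits, and with this choice a $2^{-n^d}$-approximation distinguishes the two cases. With $M=n^2$, all values are $O(n^2)$ and an exact algorithm distinguishes them.

### 4.1 Two Rankings on Each Side

With only two rankings, an agent cannot put the members of its own gadget first. All it can do is give a high value to a prefix of its group's ranking. We choose these prefixes so that the pairs with high values in *both* directions form a prescribed planar pattern.

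#### Markets from Drawings

A *drawing* consists of finitely many segments in the plane, of two kinds.

- **Colleges** are pairwise disjoint horizontal segments $[l(c),r(c)]\times\{h(c)\}$. A college may be a single point.
- **Students** are distinct vertical unit segments $\{a(s)\}\times[h(s),h(s)+1]$.

All heights $h(\cdot)$ are integers. A student and a college *touch* if they intersect.

For $i,k\in\{0,1\}$, let $\mathcal S_i$ be the students with $h(s)\equiv i$, and let $\mathcal C_k$ be the colleges with $h(c)\equiv k \pmod 2$. Write $\lfloor h\rfloor_i$ for the largest integer of parity $i$ that is at most $h$. Write $\lceil h\rceil_k$ for the smallest integer of parity $k$ that is at least $h$.

All tuples below are compared lexicographically, and a smaller key is preferred.

- A student $s\in\mathcal S_i$ ranks the colleges by the key $(\lfloor h(c)\rfloor_i,\ l(c),\ |h(c)|)$. She *approves* $c$ if $(\lfloor h(c)\rfloor_i,\ l(c))\le(h(s),\ a(s))$.
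- A college $c\in\mathcal C_k$ ranks the students by the key $(\lceil h(s)\rceil_k,\ a(s),\ |h(s)|)$. It *approves* $s$ if $(\lceil h(s)\rceil_k,\ a(s))\le(h(c),\ r(c))$.

Consecutive integers have different absolute values, so these rankings are strict. Each agent approves a prefix of its ranking. The rankings are therefore induced by the valuations
$$u_s(c)=m+1-\mathrm{rank}_s(c)+M\cdot\mathbf 1[s\text{ approves }c],$$
$$v_c(s)=n+1-\mathrm{rank}_c(s)+M\cdot\mathbf 1[c\text{ approves }s].$$
An agent with an approved partner has value greater than $M$. If $m\le n$, an agent without one has value at most $n^2$.

**Lemma 3.** *The market of a drawing has the following properties.*

1. *Agents in the same group have the same ranking. All students order each $\mathcal C_k$ by $(h,l)$, and all colleges order each $\mathcal S_i$ by $(h,a)$.*
2. *A student and a college approve each other if and only if they touch.*
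3. *A student orders the colleges she touches by $(l,|h|)$. A college orders the students it touches by $(a,|h|)$.*

*Proof.* The keys depend only on the group of the agent doing the ranking. The maps $h\mapsto\lfloor h\rfloor_i$ and $h\mapsto\lceil h\rceil_k$ are strictly increasing on each parity class. This gives (1).

Let $s\in\mathcal S_i$ and $c\in\mathcal C_k$. If $s$ approves $c$, then $h(c)\le h(s)+1$. If $c$ approves $s$, then $h(s)\le h(c)$. So mutual approval requires $h(c)\in\{h(s),h(s)+1\}$, and so does touching.

In that case $\lfloor h(c)\rfloor_i=h(s)$ and $\lceil h(s)\rceil_k=h(c)$. The two approval conditions then read $l(c)\le a(s)\le r(c)$, which gives (2). The same two equalities give (3). ∎

#### The Reduction

We use the following problem, which de Berg and Khosravi [7] proved NP-complete.

**Planar Monotone Rectilinear 3-SAT:** Decide whether a formula, given with a layout, is satisfiable. Each clause has at most three literals, all positive or all negative. Variables are disjoint segments on the horizontal axis. Positive clauses are horizontal segments above the axis, and negative clauses are horizontal segments below it. Vertical *legs* join each clause to its variables, without crossings.

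By repeating a literal and drawing a parallel copy of its leg, we may assume that every clause has three legs, at abscissae $a_1<a_2<a_3$. We may also assume that the clause spans $[a_1,a_3]$, and that each leg ends in the interior of its variable's segment $[l_x,r_x]$. Only the order of the coordinates matters, so we take them to be polynomially bounded integers.

**Variable gadget.** For a variable $x$, create:

- the *literal colleges* $[l_x,r_x]\times\{1\}$ for $x$ and $[l_x,r_x]\times\{0\}$ for $\neg x$;
- the *variable student* $z_x=\{r_x\}\times[0,1]$, who touches both;
- the *private students* $\{l_x\}\times[1,2]$ and $\{l_x\}\times[-1,0]$, one for each literal college.

**Clause gadget.** For a positive clause at height $y\ge1$, put $H=2y+1\ge3$. Its *clause colleges* are:

- the *lower bar* $[a_2,a_3]\times\{H\}$ and the *upper bar* $[a_1,a_2]\times\{H+1\}$;
- the points $(a_1,h)$ for $2\le h\le H$;
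- the points $(a_2,h)$ and $(a_3,h)$ for $2\le h\le H-1$.

Its students are the unit pieces of $\{a_1\}\times[1,H+1]$, $\{a_2\}\times[1,H+1]$ and $\{a_3\}\times[1,H]$. The three that touch literal colleges are *occurrence students*. The rest are *inner students*.

For a negative clause at height $-y$, build the same gadget and reflect it in the horizontal line at height $1/2$.

```
 height 4     ===========               upper bar
              |         |
 height 3     o         ===========     lower bar
              |         |         |
 height 2     o         o         o
              |         |         |     occurrence students
 height 1   =====     =====     =====   literal colleges
              a1        a2        a3
```
*Figure 1: A clause gadget with $H=3$. Bars and points are colleges, and vertical strokes are students.*

The gadgets meet only as intended. Legs on the same side of the axis have distinct abscissae. Consider a positive clause as above. If a leg of another positive clause has its abscissa in $[a_1,a_3]$, then that clause has height at most $y-1$, so its gadget stays at heights at most $2y<H$. Bars of different clauses at the same height come from disjoint clause segments. Private and variable students avoid the abscissae of legs and do not reach any bar. The negative side is symmetric.

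We therefore have a drawing. Every gadget has more students than colleges, so $n\ge m$. The following properties hold.

- **P1.** The colleges of a clause form a tree whose edges are its inner students.
- **P2.** Among the students it touches, a literal college ranks its private student first and its variable student last.
- **P3.** An occurrence student prefers her literal college to her clause college.
- **P4.** If a student prefers a clause college $c$ that she touches to the other college she touches, then she is last among the students touching $c$.

P1 is immediate. P2 and P3 follow from Lemma 3(3), since legs lie strictly between $l_x$ and $r_x$. For P4, we apply Lemma 3(3) to each kind of college in a positive clause.

- *A point.* The student below it prefers the college below her. The student above it is last.
- *The lower bar.* The student below it at $a_2$ prefers the point below her. The student above it at $a_2$ prefers the upper bar, since $a_1<a_2$. The student at $a_3$ is last.
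- *The upper bar.* The student at $a_1$ prefers the point below her. The student at $a_2$ is last.

Reflection preserves all these comparisons, so P4 holds for negative clauses too.

*Proof of Theorem 2.* By Lemma 3(1), the market has the stated form. It remains to establish the gap (1).

**Suppose the formula is satisfiable.** Fix a satisfying assignment and define $\mu$ as follows.

- Each private student goes to her literal college.
- Each $z_x$ goes to the college of the false literal of $x$.
- An occurrence student goes to her literal college if the literal is false, and to her clause college if it is true.
- In each clause, root the tree of P1 at a college that received an occurrence student. Each inner student goes to her endpoint farther from the root.

Every agent is matched and all matched pairs touch, so $\mathcal L_\mu[1]>M$.

Suppose $(s,c)$ blocks $\mu$. Each of $s$ and $c$ prefers the other to an approved partner, so they approve each other. By Lemma 3(2), they touch. Thus $s$ prefers $c$ to the other college she touches, and she is not last among the students touching $c$. By P4, $c$ is a literal college.

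If its literal is false, then $c$ already holds every student it touches, including $s$. If its literal is true, then $c$ holds only its private student, whom it prefers to $s$ by P2. Both cases are contradictions, so $\mu$ is stable.

**Suppose a stable matching $\mu$ has $\mathcal L_\mu[1]>n^2$.** Every student approves her college, and every college approves one of its students. By Lemma 3(2), every college holds a student it touches.

For each variable $x$, exactly one of its two literal colleges lies in the same group as $\mu(z_x)$. Declare that literal false and the other one true.

Fix a clause. By P1, it has one more college than it has inner students. Hence one of its occurrence students $e$ is matched to the clause college she touches. Let $\lambda$ be her literal college, and let $x$ be its variable. We show that this literal is true.

Suppose it is false, so that $c=\mu(z_x)$ lies in the same group as $\lambda$. Since $z_x$ approves $c$, we have $h(c)\le1$, and parity gives $h(c)\le h(\lambda)$. If the two heights are equal, approval also gives $l(c)\le r_x$. Colleges are disjoint, so in that case $l(c)\le l(\lambda)$.

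By Lemma 3(1), every student therefore likes $c$ at least as much as $\lambda$. With P3, this shows that $e$ prefers $c$ to $\mu(e)$. Moreover, $c$ has the same ranking as $\lambda$, so it prefers $e$ to $z_x$ by P2. Thus $(e,c)$ blocks $\mu$, a contradiction. Every clause has a true literal, and (1) follows. ∎

### 4.2 Isometric Valuations with Unanimous Students

**Multicoloured Clique:** Given a graph whose vertex set $X$ is partitioned into non-empty independent sets $X_1,\dots,X_k$, decide whether it has a clique of size $k$.

This problem is NP-hard. Under ETH, it has no $f(k)|X|^{o(k)}$ time algorithm for any computable $f$ ([4]; see [6, Chapter 14]). We select a vertex using two opposite orders, a standard device in parameterized reductions.

*Proof of Theorem 3.* Create $m=3k$ colleges: *selectors* $c_1,\dots,c_{2k}$ and *receivers* $c_{2k+1},\dots,c_{3k}$. The students are:

- the vertices in $X$;
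- a *conflict student* for every pair $\{x,y\}$ of distinct non-adjacent vertices;
- a *private student* for every selector.

Give each selector an order on $X$. The order of $c_{2i-1}$ begins with $X_i$, and that of $c_{2i}$ begins with $X_i$ reversed. A selector ranks its own private student first, then the vertices in its order, and then the other private students. Each conflict student $\{x,y\}$ is inserted after the earlier of $x$ and $y$, before the next vertex.

The receivers share one ranking, with the vertices first. Set
$$V(s,c_j)=(m-j)n+\big(n+1-\mathrm{rank}_{c_j}(s)\big)+M\cdot\mathbf 1[\,j\le2k\text{ or }s\in X\,].$$
These values induce the colleges' rankings, and every student ranks the colleges as $c_1,\dots,c_m$. A student outside $X$ has value at most $mn\le n^2$ at a receiver. All other pairs have value greater than $M$.

**Suppose there is a clique $w_1,\dots,w_k$ with $w_i\in X_i$.** Let $c_{2i-1}$ and $c_{2i}$ each *invite* all the students they rank strictly above $w_i$.

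No $w_i$ is invited by any selector. Every other vertex of $X_i$ precedes $w_i$ in one of the two opposite orders. She is invited there, along with every conflict student containing her. Each conflict student contains a vertex outside the clique, so all conflict students are invited. Every private student is invited by her own selector only.

Match each invited student to the best selector that invites her. Match $w_1,\dots,w_k$ one each to the receivers, giving better ranked students to earlier receivers.

A student who prefers a selector to her own college is not invited by it, so she ranks below all its students. A student who prefers a receiver to her own college is some $w_i$, and that receiver holds a better student. So the matching is stable, and every agent has value greater than $M$.

**Suppose a stable matching has $\mathcal L_\mu[1]>n^2$.** Every receiver is non-empty and holds only vertices, and every conflict student is at a selector. Suppose two vertices $x,y$ at receivers are non-adjacent. The selector holding $\{x,y\}$ prefers one of $x,y$ to that conflict student, and both prefer the selector to their receivers. This is a blocking pair. So the vertices at receivers form a clique of size at least $k$.

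This proves (1). We have $q\le m=3k$ and $n=O(|X|^2)$, which gives part 2.

For part 1, give $c_1$ additional private students until $n\ge m^{1/\delta}$, ranking them next to its original private student everywhere. The size remains polynomial and the proof is unchanged. ∎

Both exponents in part 2 are tight up to a constant factor for the exact problem with polynomially bounded values. For $q$, this follows from Theorem 1. For $m$, use the usual description by cutoffs (compare [2]). In a stable matching, every student attends the best college whose worst student does not outrank her, if there is one. So it suffices to try $(n+1)^m$ candidates.

### 4.3 Isometric Valuations with Unanimous Colleges

The last case models a common entrance exam with arbitrary student preferences. FaSt needs a look-ahead step when a student's value coincides with a college's total value [11]. We use coincidences of this kind to build gadgets that can be matched in two ways with the same multiset of values.

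*Proof of Theorem 4.* We reduce from 3-SAT with variables $x_1,\dots,x_r$. The colleges are:

- literal colleges $P_j$ for $x_j$ and $N_j$ for $\neg x_j$, and a further college $D_j$, for each $j$;
- one college for each clause;
- one college $Z$.

From worst to best, the students are
$$e_1,f_1,g_1,h_1,\ \dots,\ e_r,f_r,g_r,h_r,\ w_0,w_1,w_2,\dots$$
After $w_0$ comes one *occurrence student* for each occurrence of a literal in a clause. Then comes one *private student* for each literal college. We call $e_j,f_j,g_j,h_j$ *block $j$*.

Put $t_j=10^j$ and $H=10^{r+1}$. The following values are *listed*.

| | $D_j$ | $N_j$ | $P_j$ |
|---|---|---|---|
| $h_j$ | $4t_j$ | | $7t_j$ |
| $g_j$ | | $3t_j$ | $4t_j$ |
| $f_j$ | $2t_j$ | | |
| $e_j$ | $t_j$ | | |

Student $w_i$ has listed value $H+3i$ for $Z$. If she has a clause college, its listed value is $H+3i+1$. If she has a literal college, its listed value is $H+3i+2$.

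For an unlisted pair $(s,c)$, take the largest listed value of $c$ for a student below $s$, or $0$ if there is none, and add
$$\frac{(i-1)m+k}{nm+1}.$$
Here $s$ is the $i$-th student from the bottom and $c$ is the $k$-th college. These fractions are distinct, lie in $(0,1)$, and increase with $i$. Hence preferences are strict and all colleges use the stated ranking. Multiplying by $nm+1$ makes the values integers; we argue with the unscaled values. Clearly $n\ge m$.

The construction has the following properties.

- **Q1.** A student of block $j$ has value below $t_j$ for every unlisted college, with two exceptions. These satisfy $V(g_j,D_j)<3t_j$ and $V(h_j,N_j)<4t_j$.
- **Q2.** Every student above $h_j$ has value below $5t_j$ for $D_j$ and above $7t_j$ for $P_j$.
- **Q3.** Each $w_i$ prefers $Z$ to all her unlisted colleges.

We define two *configurations* of block $j$. In both, $e_j$ and $f_j$ are at $D_j$, and $D_j$ holds nobody from outside the block.

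- In the first, $g_j$ and $h_j$ are at $P_j$.
- In the second, $g_j$ is at $N_j$ and $h_j$ is at $D_j$.

Either way, the values of $e_j,f_j,g_j,h_j,D_j$ form the multiset
$$T_j=\{t_j,2t_j,3t_j,4t_j,7t_j\}.$$
Let $T$ consist of $T_1,\dots,T_r$ and $n+m-5r$ copies of $H$. We show that the formula is satisfiable if and only if some stable matching has $\mathcal L_\mu\succeq T$. A leximin optimal stable matching decides the latter condition.

**Suppose the formula is satisfiable.** In each block, use the configuration that puts $g_j$ at the college of the false literal. Send $w_0$ to $Z$ and the private students to their colleges. Send an occurrence student to her literal college if the literal is false, and to her clause college otherwise.

All agents other than the block students and the colleges $D_j$ have value at least $H$, so $\mathcal L_\mu\succeq T$.

The only students not at their favourite college are the occurrence students of true literals, and $g_j,h_j$ when $x_j$ is true. Each of them prefers exactly one college to her own, and it is the college of a true literal. That college holds only its private student, who outranks her. So $\mu$ is stable.

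**Suppose $\mu$ is stable and $\mathcal L_\mu\succeq T$.** We show by induction that every block is in one of its configurations. Assume this for the blocks before $j$, and cancel $T_1,\dots,T_{j-1}$ from both sides by Observation 1. After any cancellation, every remaining agent has value at least the smallest remaining element of $T$.

By Q1, $e_j$ is at $D_j$, and we cancel $t_j$. Then $f_j$ is at $D_j$, and we cancel $2t_j$. Now $g_j$ has value at least $3t_j$, so she is at $P_j$ or $N_j$. By Q2 and stability,

> ($*$) if $h_j$ is at $P_j$, then no student above $h_j$ is at $D_j$, so $D_j$ has value $3t_j$.

*Case 1: $g_j$ is at $P_j$.* Student $h_j$ outranks $g_j$ and likes $P_j$ best, so she is at $P_j$ too. By ($*$), this is the first configuration.

*Case 2: $g_j$ is at $N_j$.* Cancel her value $3t_j$. Both $D_j$ and $h_j$ now have value at least $4t_j$. By ($*$) and Q1, $h_j$ is at $D_j$. Cancel her value $4t_j$. All remaining agents have value at least $7t_j$, so by Q2 no student above $h_j$ is at $D_j$. This is the second configuration.

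This completes the induction. After cancelling all the $T_j$, the remaining agents have value at least $H$. In particular, $w_0$ is at $Z$ by Q3, and every clause college is non-empty.

For each $j$, declare false the literal whose college holds $g_j$. A clause college holds some $w_i$ with $i\ge1$. She outranks $w_0$ and does not block with $Z$, so by Q3 she is an occurrence student of this clause. She prefers her literal college and outranks every $g_j$, so by stability that college holds no $g_j$. Her literal is therefore true, and the formula is satisfied. ∎

## 5 Conclusion and Future Work

We classified the leximin optimal stable matching problem under strict preferences by the number of rankings on each side. For isometric valuations, polynomial time solvability extends from one ranking to any constant number. For general valuations, it ends as soon as both sides have a second ranking, and approximation fails at the same point.

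Two quantitative questions remain. For isometric instances with polynomially bounded values, the exponent $O(p+q)$ in Theorem 1 cannot be improved to $o(p+q)$ under ETH. For exponentially large values, we do not know whether the exponent $O(pq)$ is needed. Also, Theorem 4 uses exponentially large values and concerns exact solutions, so strong NP-hardness and approximability are not settled here for that case.
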